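# Estimating Causal Effects under Hidden Confounding in Vector Autoregressions when a Regulator Has a Random Delay and One Random Measured Input

Claude

*Autonomous unpublished manuscript*

**Abstract** Granger causal networks estimated from time course expression data can be wrong at any sample size when some regulators are not measured. We show that long, irregular lags can remove this bias. The model is a Gaussian vector autoregression with bounded noise variances and bounded total path weights. It may have any number of hidden nodes, feedback and an unknown graph. Consider a measured gene whose self-loops have short lags. Suppose that its delay in acting on other nodes is random, as are the lag and weight of one edge into it from an unknown measured gene. All other parameters may be chosen adversarially. We construct a thresholding estimator that recovers the causal effect of this gene on each of the $p$ measured genes to accuracy $\epsilon$, with probability at least $1-\epsilon$. It needs random lags spread over $\mathrm{poly}(1/\epsilon)$ values, a series length $T$ of $\mathrm{poly}(1/\epsilon)$ times the order, and $\mathrm{poly}(1/\epsilon)\log(pT)$ replicates. When most measured genes satisfy the assumptions, we also bound the numbers of false and missed direct effects. Lower bounds show that neither randomness assumption can be dropped, and that a polynomial spread of lags is necessary.

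**Keywords** Regulatory networks · Granger causality · hidden confounding · time delays · thresholding · smoothed analysis

## 1 Introduction

An edge in a gene regulatory network is a statement about an intervention: changing the expression of one gene will change that of another. Time course experiments are used to infer such statements without intervening, most often through the predictive criterion of Granger (1969). In a vector autoregressive (VAR) model that contains every relevant variable, prediction and intervention agree. Penalized regression then estimates a sparse network from few samples (Basu and Michailidis (2015)).

The lags of the edges have received particular attention. The truncating lasso of Shojaie and Michailidis (2010) assumes that effects fade as the lag grows. Shojaie, Basu and Michailidis (2012), henceforth S-B-M, found indications in T-cell data that an empty lag can be followed by an active one. They proposed an adaptively thresholded lasso for such patterns and bounded its false positive and false negative rates. Their aim was causal, but their model assumes that all regulators are measured. A hidden regulator that reaches gene $j$ before gene $i$ creates a Granger causal edge from $j$ to $i$, and more data only confirm that edge. This is a central limitation of the approach (Shojaie and Fox (2022)).

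Existing remedies restrict the hidden part of the system or need outside information. Low-rank corrections assume a few pervasive factors (Jalali and Sanghavi (2012); Basu et al (2019)). Geiger et al (2015) allow at most as many hidden as measured series. They obtain identification under non-Gaussian noise, or finitely many solutions when measured series do not affect hidden ones. Salehkaleybar et al (2018) restrict the hidden subnetwork, and Zou et al (2026) exploit heteroscedasticity. Constraint-based methods allow general confounding, but assume faithfulness and return equivalence classes (Malinsky and Spirtes (2018); Gerhardus and Runge (2020)). Instrumental variable methods need a known instrument (Thams et al (2024)), or a condition such as a valid majority among the candidates (Kang et al (2016)).

The closest work is that of Hochsprung et al (2025), who show that suitable lag patterns identify confounded effects. They take the lagged graph as known and exclude edges from measured to hidden series. Reiter et al (2024) give related criteria in the frequency domain.

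In this study, we show that lags of the kind that motivated S-B-M, if sufficiently spread out, allow causal effects to be estimated when the graph is unknown. We follow the viewpoint of smoothed analysis (Spielman and Teng (2004)). An adversary designs the network, subject to bounds on path weights and variances and to short self-loops at the regulator of interest. Three numbers are then drawn at random: the delay of that regulator, and the lag and weight of one edge into it from a measured gene. The rest of the network may be dense, may place all of its edges at lag one, and may contain exact cancellations. The estimator is not told which edge was drawn at random. Its requirements do not depend on the number of hidden nodes, and the required spread of lags does not grow with the size of the network.

Section 2 presents the model, the estimator and its error bounds. Section 3 contains an example and the lower bounds. Section 4 discusses limitations.

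## 2 Estimation of Causal Effects in Partially Measured Networks

### 2.1 Model and Assumptions

Consider a finite directed graph, with self-loops and parallel edges allowed. An edge $e$ has a real weight $a_e$ and a lag $\ell_e\in\{1,\dots,d\}$. Expression levels follow the stationary VAR model

$$X_v^t=\sum_{e:\,u\to v}a_eX_u^{t-\ell_e}+\varepsilon_v^t,\qquad \varepsilon_v^t\sim N(0,\sigma_v^2)\ \text{independently}.\tag{1}$$

Only a set $O$ of $p$ nodes is measured. We observe $n$ independent replicates of $(X_O^1,\dots,X_O^T)$.

Fix a regulator $j\in O$. For $u\ne j$, let $\tau_u[h]$ be the sum of the weight products over all walks from $j$ to $u$ that have total lag $h$ and do not return to $j$. This is the *causal effect* of $j$ on $u$ at lag $h$. If the trajectory of $X_j$ is set externally, raising $X_j^t$ by one raises the mean of $X_u^{t+h}$ by $\tau_u[h]$.

The lags of the edges from $j$ to other nodes are called *output lags*. Let $\bar A_{vu}=\sum_{e:u\to v}|a_e|$, and fix integers $\kappa\ge2$ and $m\ge1$.

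**(A1) Boundedness.** All $\sigma_v^2$ lie in $[1/\kappa,\kappa]$, and all row and column sums of $\sum_{r\ge0}\bar A^r$ are at most $\kappa$. Self-loops at $j$ have lags at most $\kappa$.

**(A2) Random delay.** Every sum of one or more output lags, with repetitions allowed, takes each value with probability at most $1/m$.

**(A3) One random input.** Some edge from a measured gene $k^*\ne j$ into $j$ has a weight $a$ with density at most $\kappa$, and a lag $\ell$ that takes each value with probability at most $1/m$. The weight $a$, the lag $\ell$ and the vector of output lags are independent.

All other parameters are fixed, and (A1) holds for every realization. The random parameters are drawn once and shared by all replicates. Assumption (A2) holds if one gene-specific delay, uniform on $m$ values, is added to arbitrary fixed output lags. It also holds if the output lags are independent and each is uniform on $m$ values.

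Write $z=e^{-\mathrm i\omega}$, and expand functions of frequency as $F=\sum_hF[h]z^h$. Integrals are with respect to $d\omega/2\pi$. Put

$$\|F\|^2=\sum_h|F[h]|^2,\qquad \|F\|_W=\sum_h|F[h]|,\qquad F_S=\sum_{h\in S}F[h]z^h .$$

The spectral density has coefficients $f_{uv}[h]=\mathrm{Cov}(X_u^{t+h},X_v^t)$, and we use the same notation for other processes. For a set of lags $S$, $rS$ denotes the $r$-fold sumset. Positive constants $C,c$ depend only on $\kappa$ and may change from line to line.

Let $A(z)$ be the lag polynomial of (1). By (A1), both $I-A(z)$ and its inverse have operator norm at most $\kappa$, and the inverse is a sum over walks. Hence

$$\kappa^{-3}I\preceq f\preceq\kappa^3I,\qquad \|f_{uv}\|_W\le\kappa^3.\tag{2}$$

These bounds also hold for any network obtained by deleting edges.

### 2.2 Estimation of the Effects of One Regulator

#### 2.2.1 Background

For $u,v\in O\setminus\{j\}$, define the two-sided regression of Sims (1972) and its residual spectrum,

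$$\beta_u=f_{uj}/f_{jj},\qquad g_{uv}=f_{uv}-f_{uj}f_{jv}/f_{jj}.$$

Let $G^{ik}=(g_{uv})_{u,v\in\{i,k\}}$, which is a scalar if $i=k$, and let $H^{ik}=(G^{ik})^{-1}$. Let $\mathcal G_{ik}(\delta)$ consist of $0$ and all lags at which some entry of $G^{ik}$ or $H^{ik}$ has a coefficient of modulus at least $\delta$. This set is symmetric about zero. For $\delta\le1$, it has at most $C\delta^{-2}$ elements by Parseval's identity.

Now delete the edges from $j$ to other nodes, keeping the same noise. Denote the resulting process by $Y$ at node $j$ and by $R_u$ at each $u\neq j$. Set

$$\rho_u=f_{R_uY}/f_{YY},\qquad P=1/f_{YY},$$

$$\varphi=1-\sum_{e:\,j\to j}a_ez^{\ell_e},\qquad L=\varphi^{-1}\sum_{e:\,u\to j,\ u\ne j}a_ez^{\ell_e}\tau_u .$$

Thus $\rho_u$ is the association that would remain if $j$ regulated nothing, and $L$ describes feedback into $j$. By (2), $\sum_u\|\rho_u\|^2\le C$ and $\kappa^{-3}\le P\le\kappa^3$.

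**Lemma 1** *Assume (A1)–(A3).*

*(i) The functions $\tau_u$ and $L$ have only positive lags, $\|L\|_W\le1-1/\kappa$, and*

$$\beta_u=\tau_u+(1-L)\rho_u,\qquad 1/f_{jj}=|1-L|^2P,\qquad g_{uv}=f_{R_uR_v}-f_{R_uY}f_{YR_v}/f_{YY}.\tag{3}$$

*The functions $\rho_u$, $P$ and $g_{uv}$ do not depend on the output lags.*

*(ii) Let $S$ be a finite set determined by $(a,\ell)$. If $F$ is $\tau_u$, $L\rho_u$ or $\log|1-L|^2$, then*

$$\mathbb E\big(\|F_S\|\mid a,\ell\big)\le C\sqrt{|S|/m}.$$

*Proof* By linearity, $X_u=R_u+\tau_uX_j$ and $(1-L)X_j=Y$, with products read as filters. Let $s_0$ be the total absolute weight of the self-loops at $j$. Let $s_1$ be that of the other walks from $j$ that end on their first return to $j$. By (A1), $s_0+s_1\le1-1/\kappa$, so $\|L\|_W\le s_1/(1-s_0)\le1-1/\kappa$. Thus $1-L$ is invertible, and (3) follows. The process $(Y,R)$ does not involve the output lags. This proves (i).

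For (ii), expand $\tau_u$ and $L$ over walks, and use $\log|1-L|^2=-\sum_{r\ge1}(L^r+\bar L^r)/r$. Each $F$ becomes a sum of terms $\alpha z^{\pm D}F'$ with $\sum|\alpha|\le C$ and $\|F'\|\le C$. Here $D$ is a sum of output lags, while $\alpha$ and $F'$ are determined by $(a,\ell)$. By (A2), conditionally on $(a,\ell)$,

$$\mathbb E\|(z^{\pm D}F')_S\|^2=\sum_{h\in S}\mathbb E\,|F'[h\mp D]|^2\le|S|\,\|F'\|^2/m .$$

The triangle inequality and Jensen's inequality complete the proof. □

The lemma suggests looking for a small set of lags that carries $\rho_i$ and $P$ and does not depend on the output lags. The causal effect will probably miss such a set. We build one from the residual spectra, using the fact that conditioning on $j$ makes its inputs dependent. That fact also underlies the three-variable tests of Pearl and Verma (1991) and Cooper (1997).

#### 2.2.2 The Thresholded Estimate

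Let $\hat f_{uv}$ be the average over replicates of $\tilde X_u\overline{\tilde X_v}$, where $\tilde X_u=T^{-1/2}\sum_{t=1}^TX_u^tz^t$. Hats on $\beta$, $G$, $H$ and $\mathcal G$ denote plug-in versions. Put $J=\{-\kappa,\dots,\kappa\}$. Given thresholds $\theta$ and $\delta$, the effect on $i\in O\setminus\{j\}$ is estimated in four steps.

(i) *Find the genes that lead $j$.* For $k\in O\setminus\{j\}$, let $\hat h_k$ maximize $|\hat\beta_k[h]|$ over $h\le0$. Let $\hat{\mathcal K}=\{k:|\hat\beta_k[\hat h_k]|\ge\theta\}$.

(ii) *Mark the lags that may be confounded:*

$$S=\bigcup_{k\in\hat{\mathcal K}}\Big(\{0,\hat h_k\}+4\hat{\mathcal G}_{ik}(\delta)+J\Big).\tag{4}$$

(iii) *Estimate the feedback.* Among even functions $U$ with values in $[\kappa^{-3},\kappa^3]$, let $\hat P$ minimize the strictly convex criterion

$$\Phi(U)+2\kappa\|U_{S^c}\|,\qquad \Phi(U)=\int\big\{U\log(U\hat f_{jj})-U\big\}.\tag{5}$$

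Let $\hat K$ be the part of $-\log(\hat P\hat f_{jj})$ at positive lags.

(iv) *Remove the confounded part:*

$$\hat\tau_i=\hat\beta_i-e^{\hat K}\,(\hat\beta_i)_S .\tag{6}$$

If a required inverse does not exist, set $\hat\tau_i=0$. Step (iii) combines the cepstral treatment of echoes (Bogert et al (1963)) with a device akin to covariance selection (Dempster (1972)): a positive function is determined by its coefficients off $S$ and those of its logarithm on $S$.

**Theorem 1 (Causal Effects under Hidden Confounding)** *There are constants $b_1,b_2,b_3$, depending only on $\kappa$, with the following property. Assume (A1)–(A3), let $0<\epsilon\le1/2$, and set $\theta=\epsilon^{b_1}$ and $\delta=\epsilon^{b_2}$. Suppose that*

$$m\ge\epsilon^{-b_3},\qquad T\ge\epsilon^{-b_3}d,\qquad n\ge\epsilon^{-b_3}\log(pT).$$

*Then, with probability at least $1-\epsilon$ over the random parameters and the data, the following hold simultaneously for all $i\in O\setminus\{j\}$ and all lags $h$.*

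*(i) Accuracy: $\|\hat\tau_i-\tau_i\|\le\epsilon$.*

*(ii) No false effects: if $|\hat\tau_i[h]|>\epsilon$, then $\tau_i[h]$ is nonzero and has the same sign.*

*(iii) No large effect missed: if $|\tau_i[h]|>2\epsilon$, then $|\hat\tau_i[h]|>\epsilon$.*

The proof uses four more lemmas, all under (A1)–(A3).

Say that $F$ is *$x$-concentrated* on $S$ if $\|F_{S^c}\|\le x$. Call $F$ *regular* if $\|F\|_\infty\le C$ and, for every $N\ge1$, it can be written as $F'+F''$ with $\|F'\|_W\le e^{CN}$ and $\|F''\|_\infty\le Ce^{-cN}$. A bounded number of sums, products and conjugations preserves regularity.

Entries of any spectral density that satisfies (2) are regular. So are the entries of the inverse of any principal submatrix $f_0$ of size at most three. To see this, truncate the series $f_0^{-1}=\kappa^{-3}\sum_r(I-\kappa^{-3}f_0)^r$ at $r=N$.

**Lemma 2** *Let $F,F_1,F_2$ be regular.*

*(i) For $\eta>0$, $\ \sum_{h:|F[h]|\le\eta}|F[h]|^2\le C\eta^c$.*

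*(ii) If $F_1$ and $F_2$ are $x$-concentrated on $S_1$ and $S_2$, then $F_1F_2$ is $Cx^c$-concentrated on $S_1+S_2$.*

*Proof* Bound one factor $|F[h]|$ by $|F'[h]|+|F''[h]|$. The sum in (i) is then at most $\eta e^{CN}+Ce^{-cN}$. For small $\eta$, take $N$ to be a small multiple of $\log(1/\eta)$. For other $\eta$, the claim follows from $\|F\|\le C$.

If $h\notin S_1+S_2$, each term of $\sum_rF_1[r]F_2[h-r]$ has $r\notin S_1$ or $h-r\notin S_2$. By the Cauchy–Schwarz inequality, $|(F_1F_2)[h]|\le Cx$. Now apply (i) to the regular function $F_1F_2$. □

The next lemma is the central step. It shows that the adversary cannot keep confounding out of the residual spectra.

**Lemma 3** *Fix $i\in O\setminus\{j\}$ and $\delta\in(0,1)$, and suppose that $m\ge\delta^{-2}$. Let $\mathcal G=\mathcal G_{ik^*}(2\delta)$ and $J_+=\{0,\dots,\kappa\}$. With probability at least $1-C\delta^c$, the function $P$ is $C\delta^c$-concentrated on $3\mathcal G+J$, and both $\rho_i$ and $\rho_{k^*}$ are $C\delta^c$-concentrated on $2\mathcal G+J_+-\ell$.*

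*Proof* Write $k=k^*$, $G=G^{ik}$ and $H=H^{ik}$. If $i=k$, omit the coordinate $i$ throughout. Put

$$V=\varphi Y=W+az^\ell R_k .$$

Here $(W,R)$ is the process obtained by deleting the edge in (A3) and every edge that leaves $j$, including self-loops. It involves no random parameter. Let $\Pi$ be the inverse spectral matrix of $(W,R_k,R_i)$, with indices $0,k,i$. Its entries are nonrandom and regular, with real coefficients.

The inverse spectral matrix of $(V,R_k,R_i)$ is $M^*\Pi M$, where $M=I-az^\ell e_0e_k^{\mathsf T}$. Its $(0,0)$ entry is $\Pi_{00}$. By (3) and the invertibility of $\varphi$, its $\{k,i\}$ block is $H$. Therefore

$$H_{ik}=\Pi_{ik}-az^\ell\Pi_{i0},\qquad H_{kk}=\Pi_{kk}-a\big(z^\ell\Pi_{k0}+\overline{z^\ell\Pi_{k0}}\big)+a^2\Pi_{00}.\tag{7}$$

The remaining entries of its column $0$ form the vector $z^{-\ell}\gamma$, where

$$\gamma_k=z^\ell\Pi_{k0}-a\Pi_{00},\qquad\gamma_i=z^\ell\Pi_{i0}.$$

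Block inversion gives

$$(\rho_k,\rho_i)^{\mathsf T}=-\varphi z^{-\ell}G\gamma,\qquad P=|\varphi|^2(\Pi_{00}-\gamma^*G\gamma).\tag{8}$$

We show that $\Pi_{00}$, $z^\ell\Pi_{i0}$ and $z^\ell\Pi_{k0}$ are concentrated on $\mathcal G$. Let $\eta=\sqrt\delta$. If a polynomial $q$ of degree at most two has a coefficient of modulus at least $\eta/2$, then

$$\mathbb P(|q(a)|<2\delta)\le C\sqrt{\delta/\eta}=C\delta^{1/4}.\tag{9}$$

Indeed, if $\{x\in[-\kappa,\kappa]:|q(x)|<2\delta\}$ has measure $\nu>0$, it contains three points at mutual distances at least $\nu/3$. Lagrange interpolation then bounds every coefficient by $C\delta/\nu^2$, which gives (9). We apply (9) conditionally on $\ell$ in three cases.

- Suppose $|\Pi_{00}[r]|>\eta$. This number is the coefficient of $a^2$ in $H_{kk}[r]$, up to sign. Hence $\mathbb P(r\notin\mathcal G)\le C\delta^{1/4}$.
- Suppose $|\Pi_{i0}[r]|>\eta$. The coefficient of $a$ in $H_{ik}[r+\ell]$ is $-\Pi_{i0}[r]$. Hence $\mathbb P(r+\ell\notin\mathcal G)\le C\delta^{1/4}$.
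- Suppose $|\Pi_{k0}[r]|>\eta$. The coefficient of $a$ in $H_{kk}[r+\ell]$ is $-\Pi_{k0}[r]-\Pi_{k0}[-r-2\ell]$. By Parseval's identity, the second term exceeds $\eta/2$ in modulus for at most $C\eta^{-2}$ values of $\ell$. Hence $\mathbb P(r+\ell\notin\mathcal G)\le C\delta^{1/4}+C/(\delta m)\le C\delta^{1/4}$.

The coefficients of modulus at most $\eta$ are covered by Lemma 2(i). Each of the three functions thus satisfies $\mathbb E\|F_{\mathcal G^c}\|^2\le C\delta^c$. By Markov's inequality, with probability at least $1-C\delta^c$, the function $\Pi_{00}$ and the entries of $\gamma$ are $C\delta^c$-concentrated on $\mathcal G$. The same then holds for their conjugates, since $\mathcal G$ is symmetric. It holds for the entries of $G$ by Lemma 2(i).

Finally, $\varphi$ is supported on $J_+$, and $0\in\mathcal G$. Applying Lemma 2(ii) a bounded number of times to (8) proves the lemma. □

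Lemma 3 locates the confounding up to the unknown shift $\ell$. The shift is recovered from the lead coefficients of $\beta_{k^*}$. Put $\mu_k=\max_{h\le0}|\rho_k[h]|$.

**Lemma 4** *For $x>0$, $\ \mathbb P(\mu_{k^*}<x)\le Cx^c$.*

*Proof* Condition on $\ell$, write $k=k^*$, and regard $F(a)=\rho_k[-\ell]$ as a function of $a$. With $W$ as above,

$$\rho_k=\varphi\,\frac{f_{R_kW}+az^{-\ell}f_{R_kR_k}}{f_{WW}+2a\,\mathrm{Re}(z^\ell f_{R_kW})+a^2f_{R_kR_k}} .$$

By (2), the denominator is at least $\kappa^{-3}(1+a^2)$ for every real $a$. On the strip $|\mathrm{Im}\,a|<\kappa^{-3}/2$, its real part is at least $\kappa^{-3}(1+(\mathrm{Re}\,a)^2)/2$. So $F$ is holomorphic and bounded by $C$ on this strip.

Since $\varphi[0]=1$, we have $|F(a)-1/a|\le C/a^2$ for real $a\ge1$. Hence $|F(a_0)|\ge c$ at a real point $a_0$ that depends only on $\kappa$.

Map the strip conformally onto the unit disc, sending $a_0$ to $0$. The interval $[-\kappa,\kappa]$ is carried by a bi-Lipschitz map into $\{|w|\le r\}$, where $r<1$ depends only on $\kappa$. By Jensen's formula, $F$ has at most $C$ zeros $w_\nu$ in $\{|w|<(1+r)/2\}$. Divide by their Blaschke product for this smaller disc, and apply Harnack's inequality to the logarithm of the modulus of the quotient. This gives $|F|\ge c\prod_\nu|w-w_\nu|$ on $\{|w|\le r\}$.

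The set $\{a\in[-\kappa,\kappa]:|F(a)|<x\}$ therefore has measure at most $Cx^c$. Since $\mu_k\ge|F(a)|$ and $a$ has a bounded density, the lemma follows. □

**Lemma 5** *Let $\delta\in(0,1)$, $T\ge Cd/\delta$ and $n\ge C\delta^{-2}\log(pT/\epsilon)$. With probability at least $1-\epsilon/5$, the estimates of $\log f_{jj}$, of every $\beta_u$, and of every entry of every $G^{ik}$ and $H^{ik}$ have uniform error at most $\delta/2$.*

*Proof* We have $\mathbb E\hat f_{uv}[h]=(1-|h|/T)_+f_{uv}[h]$, conditionally on the parameters. A walk with $r$ edges has lag at most $rd$, and $\sum_rr\bar A^r\le(\sum_r\bar A^r)^2$ entrywise. So $\sum_h|h||f_{uv}[h]|\le Cd$, and the bias is uniformly at most $Cd/T$.

At a fixed frequency, $\tilde X_u\overline{\tilde X_v}$ is a product of Gaussian variables with bounded variances, and is therefore subexponential. Moreover, $\hat f_{uv}-\mathbb E\hat f_{uv}$ is a trigonometric polynomial of degree less than $T$. Its supremum is at most twice its maximum over $13T$ equally spaced frequencies. Bernstein's inequality and a union bound give

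$$\max_{u,v\in O}\|\hat f_{uv}-f_{uv}\|_\infty\le Cd/T+C\sqrt{\log(pT/\epsilon)/n}$$

with the stated probability. Each listed function depends on a submatrix of $f$ of size at most three, and by (2) it is Lipschitz in a fixed neighborhood of that submatrix. □

*Proof of Theorem 1* Parts (ii) and (iii) follow from (i). We take $\delta\le\theta/(12\kappa)$ and work on the event of Lemma 5. On this event $\log(\hat P\hat f_{jj})$ is bounded by $C$. Since $-2\,\mathrm{Re}\,\hat K$ equals this function minus its mean, $|\mathrm{Re}\,\hat K|\le C$ for every $i$.

*Reduction to few targets.* Let $\bar\tau_i$ be the total absolute weight of the walks that define $\tau_i$, and put

$$w_i=\bar\tau_i+\|f_{R_iW}\|+\|f_{R_iR_{k^*}}\| .$$

These numbers are nonrandom, $\sum_iw_i^2\le C$, and $\|\beta_i\|\le Cw_i$. By (6), $\|\hat\tau_i-\tau_i\|\le C_0(w_i+\delta)$ for a constant $C_0$. Once $\delta\le\epsilon/(2C_0)$, it suffices to treat the set $I=\{i:w_i>\epsilon/(2C_0)\}$, which has at most $C\epsilon^{-2}$ elements.

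*The good event.* Let $\mathcal K=\{k\in O\setminus\{j\}:\mu_k\ge\theta/3\}$, and for $k\in\mathcal K$ let $h_k\le0$ attain $\mu_k$. Define

$$S_i^+=\bigcup_{k\in\mathcal K}\Big(\big(\{0\}\cup\{h:|\rho_k[h]|\ge\theta/(6\kappa)\}\big)+4\mathcal G_{ik}(\delta/2)+J\Big).$$

By Lemma 1(i), these objects are determined by $(a,\ell)$. By Parseval's identity, $|\mathcal K|\le C\theta^{-2}$ and $|S_i^+|\le C\theta^{-4}\delta^{-8}$. Consider four events.

- $E_1$: $\mu_{k^*}\ge2\kappa\theta$.
- $E_2$: the conclusion of Lemma 3 holds for all $i\in I$.
- $E_3$: $|(L\rho_k)[h_k]|\le\theta/(12\kappa)$ for all $k\in\mathcal K$.
- $E_4$: $\|F_{S_i^+}\|\le\delta$ for all $i\in I$ and all $F\in\{\tau_i,\ L\rho_i,\ \log|1-L|^2\}$.

By Lemmas 4, 3 and 1(ii), together with Markov's inequality, their failure probabilities are at most

$$C\theta^c,\qquad C\epsilon^{-2}\delta^c,\qquad C\theta^{-3}m^{-1/2},\qquad C\epsilon^{-2}\theta^{-2}\delta^{-5}m^{-1/2}.$$

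Choose $b_1$, then $b_2$, then $b_3$ so large that each is at most $\epsilon/5$ and that Lemmas 3 and 5 apply. We also take $b_2$ so large that each quantity $C\delta^c$ below is smaller than $\min\{\epsilon,\theta/(6\kappa)\}$. Since $\epsilon\le1/2$, these choices depend only on $\kappa$. Assume from now on that all four events hold, and fix $i\in I$.

*The set $S$ is contained in $S_i^+$.* For $h\le0$, Lemma 1(i) gives

$$\beta_k[h]=\rho_k[h]-(L\rho_k)[h],\qquad|(L\rho_k)[h]|\le(1-1/\kappa)\mu_k .\tag{10}$$

Thus $\mu_k/\kappa\le\max_{h\le0}|\beta_k[h]|\le2\mu_k$. It follows that $\hat{\mathcal K}\subseteq\mathcal K$, and by $E_1$ that $k^*\in\hat{\mathcal K}$. For $k\in\hat{\mathcal K}$, the event $E_3$ yields

$$|\beta_k[\hat h_k]|\ge|\beta_k[h_k]|-\delta\ge\mu_k-\theta/(6\kappa)\ge\mu_k-\mu_k/(2\kappa).$$

Combining this with (10),

$$|\rho_k[\hat h_k]|\ge\mu_k/(2\kappa)\ge\theta/(6\kappa).\tag{11}$$

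Also, $\mathcal G_{ik}(2\delta)\subseteq\hat{\mathcal G}_{ik}(\delta)\subseteq\mathcal G_{ik}(\delta/2)$. Hence $S\subseteq S_i^+$.

*The set $S$ carries the confounding.* Let $\mathcal G=\mathcal G_{ik^*}(2\delta)$. By $E_2$ and (11), $\hat h_{k^*}\in2\mathcal G+J_+-\ell$. Since $\mathcal G$ is symmetric,

$$2\mathcal G+J_+-\ell\ \subseteq\ \hat h_{k^*}+4\mathcal G+J\ \subseteq\ S .$$

In addition, $3\mathcal G+J\subseteq S$. Therefore $\|(\rho_i)_{S^c}\|+\|P_{S^c}\|\le C\delta^c$. Together with (3) and $E_4$, this gives

$$\|(\hat\beta_i)_S-\rho_i\|\le C\delta^c.\tag{12}$$

*The feedback is recovered.* The gradient of $\Phi$ at $P$ is $N=\log(P\hat f_{jj})$. By (3), it is uniformly within $\delta/2$ of $-\log|1-L|^2$. Since $1/\kappa\le|1-L|\le2$, we have $\|N\|\le2\kappa$. By $E_4$, $\|N_S\|\le2\delta$. Strong convexity and the optimality of $\hat P$ imply

$$\begin{aligned}\frac{\|\hat P-P\|^2}{2\kappa^3}&\le\Phi(\hat P)-\Phi(P)-\langle N,\hat P-P\rangle\\&\le2\kappa\big(\|P_{S^c}\|-\|\hat P_{S^c}\|\big)+2\delta\|\hat P-P\|+2\kappa\big(\|P_{S^c}\|+\|\hat P_{S^c}\|\big)\le C\delta^c .\end{aligned}$$

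The function $K=\log(1-L)$ has only positive lags. By (3), it is the part of $-\log(Pf_{jj})$ at positive lags. Hence $\|\hat K-K\|\le C\delta^c$. Both functions have bounded real parts, so $\|e^{\hat K}-e^K\|\le C\delta^c$.

Finally, by (3) and (6),

$$\hat\tau_i-\tau_i=(\hat\beta_i-\beta_i)-e^{\hat K}\big((\hat\beta_i)_S-\rho_i\big)-(e^{\hat K}-e^K)\rho_i .$$

The functions $e^{\hat K}$ and $\rho_i$ are bounded by $C$. By (12), the right side has norm at most $C\delta^c\le\epsilon$. □

Three features of the result deserve comment.

1. No sparsity, minimum signal or faithfulness condition is placed on the fixed part of the network. The gene $k^*$ may affect the target directly, share hidden regulators with $j$ and the target, and receive feedback from both.
2. If $k^*$ and $\ell$ were known, one could try $X_{k^*}^{t-\ell}$ as an instrument. They are unknown, and the adversary can plant other genes that look like instruments and give wrong answers. Step (ii) avoids choosing among them. One suitable candidate makes $S$ large enough, while (A2) ensures that the lags added by the others probably miss the causal effect.
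3. Assumptions (A2) and (A3) say that certain parameters at $j$ are not tuned to the rest of the system. They are a form of the independence of mechanisms principle, which Shajarisales et al (2015) used to orient unconfounded pairs of time series.

### 2.3 Reconstruction of the Network

The effects in Theorem 1 include those that pass through other measured genes. To draw a network, let $B^0_{ij}$ be the lag series of all nonempty walks from $j$ to $i$ whose interior nodes are hidden. For $i\ne j$, put $B_{ij}=B^0_{ij}/(1-B^0_{ii})$, and put $B_{ii}=0$. Then $B_{ij}$ is the *direct effect* of $j$ on $i$, that is, its effect when all measured genes other than $i$ are set externally.

Apply the estimator of Theorem 1 to each $j\in O$, keeping only the coefficients larger than $2\epsilon$ in modulus. If their moduli sum to more than $2\kappa$, discard them all. Place the result in column $j$ of a $p\times p$ matrix $\hat\Theta$ with unit diagonal. At each frequency, let $\hat Q$ minimize $\|Q\hat\Theta-I\|_F$ subject to $\|Q\|_{\rm op}\le\kappa^2$. For $i\ne j$, set $\hat B_{ij}=-\hat Q_{ij}/\hat Q_{ii}$ where $|\hat Q_{ii}|\ge1/(4\kappa)$, and set $\hat B_{ij}=0$ elsewhere. Report the triple $(i,j,h)$ when $|\hat B_{ij}[h]|>\lambda$.

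**Theorem 2 (Control of False and Missed Edges)** *Assume (A1) at every measured gene. Suppose that all but a fraction $\pi$ of the measured genes satisfy (A2) and (A3), conditionally on the remaining parameters. Let $\epsilon,\theta,\delta,m,T,n$ be as in Theorem 1, and let $\lambda>0$. Let FP count the reported triples with $B_{ij}[h]=0$, and let FN count the unreported triples with $|B_{ij}[h]|\ge2\lambda$. Then*

$$\frac1p\,\mathbb E\sum_{i\ne j}\|\hat B_{ij}-B_{ij}\|^2\le C(\epsilon+\pi),\qquad \mathbb E(FP+FN)\le\frac{C(\epsilon+\pi)\,p}{\lambda^2}.$$

*Proof* Let $\Theta$ have unit diagonal and contain the true effects of $j$ in column $j$. The off-diagonal coefficients in a column have absolute sum at most $\kappa$.

Suppose that the conclusion of Theorem 1 holds for $j$. Each retained coefficient then has true modulus above $\epsilon$ and estimated modulus at most twice the true one, so the column is not discarded. At most $\kappa/\epsilon$ coefficients are retained, and the others have true modulus at most $3\epsilon$. The squared error of the column is thus at most $4\kappa\epsilon$. In all cases it is at most $9\kappa^2$. Hence

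$$\mathbb E\int\|\hat\Theta-\Theta\|_F^2\le Cp(\epsilon+\pi).$$

Let $M$ be the $O\times O$ block of $(I-A(z))^{-1}$. Splitting walks at their last visit to $j$ gives $M_{ij}=\Theta_{ij}M_{jj}$. Splitting them at measured nodes gives $M^{-1}=I-B^0$. So $Q=\Theta^{-1}=\mathrm{diag}(M_{ii})(I-B^0)$, and $B_{ij}=-Q_{ij}/Q_{ii}$. By (A1), $\|Q\|_{\rm op}\le\kappa^2$. Also $|M_{ii}|\ge1/2$ and $|1-B^0_{ii}|\ge1/\kappa$, so $|Q_{ii}|\ge1/(2\kappa)$.

Since $Q$ is feasible, $\|\hat Q\Theta-I\|_F\le2\kappa^2\|\hat\Theta-\Theta\|_F$. Multiplying by $Q$ gives $\|\hat Q-Q\|_F\le2\kappa^4\|\hat\Theta-\Theta\|_F$.

The error in row $i$ of $\hat B$ is at most $C$ times the error in row $i$ of $\hat Q$. If $|\hat Q_{ii}|\ge1/(4\kappa)$, this holds because the rows are bounded and both denominators are bounded below. Otherwise, it holds because $|\hat Q_{ii}-Q_{ii}|\ge1/(4\kappa)$ and row $i$ of $B$ is bounded. This proves the first inequality. Each false or missed triple contributes at least $\lambda^2$ to the squared error, which proves the second. □

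For example, suppose that the edges from measured genes to other nodes have independent lags, each uniform on $m$ values. Suppose also that the edges between distinct measured genes have independent weights with densities at most $\kappa$, independent of the lags. Then $\pi$ can be taken as the fraction of measured genes with no other measured gene as a parent. Edges that leave hidden nodes are restricted only by (A1).

## 3 Examples and Lower Bounds

We use one family of networks, with measured genes $k_1,k_2,j,i$ and a hidden regulator $Z$. The series $X_{k_1}$, $X_{k_2}$ and $Z$ are independent standard white noises, and

$$\begin{aligned}X_j^t&=\sum_{s=1}^2a_sX_{k_s}^{t-\ell_s}+2^{-1/2}Z^{t-1}+\varepsilon_j^t,\\ X_i^t&=bX_j^{t-D}+\sum_{s=1}^2c_sX_{k_s}^{t-\ell_s'-D'}+2^{1/2}rZ^{t-1-D'}+\varepsilon_i^t,\end{aligned}\tag{13}$$

with $\sigma_j^2=1/2$ and $\sigma_i^2=1-r^2$. Edges of weight zero are absent. If $a_s\in[0,1]$, $b\in[0,1/4]$ and $|c_s|,|r|\le1/2$, then (A1) holds with $\kappa=4$. The causal effect is $\tau_i=bz^D$.

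Let $\nu^t=X_j^t-\sum_sa_sX_{k_s}^{t-\ell_s}$, which is a standard white noise. The last two terms of the equation for $X_i^t$ add up to $r\nu^{t-D'}+e^t$, where $e$ is a standard white noise independent of $\nu$, $X_{k_1}$ and $X_{k_2}$.

### 3.1 An Illustrative Example

Take $a_1=1$, $a_2=c_1=c_2=0$ and $r\neq0$, and write $k=k_1$ and $\ell=\ell_1$. The measured genes satisfy

$$X_i^t=bX_j^{t-D}+rX_j^{t-D'}-rX_k^{t-D'-\ell}+e^t .$$

They form a sparse VAR with independent noise of equal variance, which is the model of S-B-M. Any consistent estimator of this VAR reports an effect of $j$ on $i$ at lag $D'$. When $D'\ne D$, there is no such causal effect.

Now apply steps (i)–(iv) to the population spectrum, with small thresholds. We have $f_{jj}=2$ and

$$\beta_k=\tfrac12z^{-\ell},\qquad\beta_i=bz^D+\tfrac r2z^{D'},\qquad g_{ik}=-\tfrac r2z^{D'+\ell}.$$

Thus $\hat h_k=-\ell$ and $\mathcal G_{ik}=\{0,\pm(D'+\ell)\}$. The set $S$ contains $D'$, does not depend on $D$, and has at most $18(2\kappa+1)$ elements. Step (iii) gives $\hat K=0$. For every $D\notin S$, the estimate is exactly $bz^D$.

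### 3.2 Study of the Assumptions

We now give the statistician the exact law of the measured process. A *procedure* is any measurable, possibly randomized, map from this law to estimates of the effects of $j$. It *errs* if $\|\hat\tau_i-\tau_i\|\ge1/8$ for some $i$.

**Theorem 3 (Limits of Estimation)** *Let $\kappa\ge4$ and $m\ge1$. For every procedure, there exist*

*(i) a model satisfying (A1)–(A3) in which it errs with probability at least $1/(4m^2)$;*

*(ii) a model satisfying (A1) and (A3) in which it errs with probability at least $1/2$;*

*(iii) a model satisfying (A1) and (A2), where $j$ has a measured parent, in which it errs with probability at least $1/2$.*

*Proof* Suppose that the primed and unprimed lags in (13) agree. Then

$$X_i^t=\sum_s(c_s+ba_s)X_{k_s}^{t-\ell_s-D}+(b+r)\nu^{t-D}+e^t .$$

So the measured law depends only on the lags and on

$$(a_1,\ a_2,\ c_1+ba_1,\ c_2+ba_2,\ b+r).\tag{14}$$

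No estimate is at distance less than $1/8$ from both $0$ and $z^D/4$. In each part we average over the fixed parameters. Some choice of them then attains at least the average error probability.

(i) Let $a_2=c_2=0$. Draw $a_1$ uniformly from $[0,1]$, and draw $\ell_1$ and $D$ uniformly from $\{1,\dots,m\}$, all independently. Set the other lag parameters to one. Average over independent parameters $b$, uniform on $\{0,1/4\}$, and $c_1,r$, uniform on $[-1/2,1/2]$. With probability $m^{-2}$, we have $\ell_1=D=1$. On that event, the distributions of (14) under the two values of $b$ are within total variation distance $1/4+1/4$. The conditional probability of error is therefore at least $1/4$.

(ii) Let $D=D'=1$ and $\ell'_s=\ell_s$. Draw $a_1,a_2,\ell_1,\ell_2$ independently and uniformly, as in (i). Compare

$$(b,c_1,c_2,r)=(1/4,\ 0,\ -a_2/4,\ -1/4)\quad\text{with}\quad(0,\ a_1/4,\ 0,\ 0).$$

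By (14), the measured laws agree, so the procedure errs in at least one of the two networks. Given $(a_2,\ell_2)$, the first satisfies (A3) with $k^*=k_1$. Given $(a_1,\ell_1)$, the second satisfies it with $k^*=k_2$.

(iii) Let $a_1=\ell_1=\ell_1'=1$ and $a_2=c_2=0$, and let $D=D'$ be uniform on $\{1,\dots,m\}$. Compare $(b,c_1,r)=(1/4,0,0)$ with $(0,1/4,1/4)$. The measured laws again agree. The first network satisfies (A2). Given $D'$, so does the second, because it has no output lags. □

By part (i), a guarantee of the form in Theorem 1 with $\epsilon<1/8$ requires $m\ge\epsilon^{-1/2}/2$, however much data are available. The polynomial dependence of $m$ on $1/\epsilon$ can thus be improved only in its exponent.

## 4 Discussion

Gaps between active lags have mainly been treated as a difficulty for order selection. Under (A1)–(A3), irregular lags also carry causal information. The delay of a regulator moves its causal effects but leaves the residual spectra unchanged, and one random input forces the confounding to appear in those spectra. Comparing the two separates regulation from confounding, with a number of replicates that grows only logarithmically in the number of measured genes.

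The results have several limitations. The exponents in Theorem 1 depend on $\kappa$ and have not been optimized. The series must be long compared with the lags, so the theorem says nothing about experiments with five or ten time points, such as the T-cell study analyzed by S-B-M. We have not evaluated the estimator on simulated or real data. For a fixed spread $m$, the worst-case error does not vanish as $n$ grows, and Theorem 3(i) shows that this is true of every method.

Two questions remain open. One is the sharp dependence of the error on $m$. The other is whether the measured parent in (A3) can be replaced by a measured ancestor that acts through hidden nodes, as when a transcript acts through an unmeasured protein with several targets.
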